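# Super-Quadratic Barriers for Kernel Ridge Regression in Logarithmic Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Sketched preconditioners solve kernel ridge regression on $n$ points in nearly quadratic time when the statistical dimension is small enough. In the worst case, the best algorithms take matrix multiplication time $n^\omega$. Yet a kernel matrix in dimension $d$ has only $nd$ parameters, and for small $d$ the known conditional lower bounds stop at $n^2$.

We give two reductions that explain this gap for the Gaussian kernel with $d=O(\log n)$, when the ridge parameter and the accuracy may be inverse polynomial in $n$. First, for every $\delta>0$, every linear system with $m$ nonzeros and polynomial condition number reduces to one kernel ridge regression problem on $O(m^{1+\delta})$ points. A nearly quadratic finite-precision solver for the kernel problem would therefore give one for all such systems. Second, suppose that the statistical dimension, the log-determinant, the generalized cross-validation score or the leave-one-out residuals can be computed in time $O(n^\gamma)$, where $\gamma\ge2$. Then Max-Cut on $V$ vertices can be solved in time $2^{\gamma V/3}\,\mathrm{poly}(V)$. So if Williams's Max-Cut algorithm has the optimal exponent, the exponent of these four problems is exactly $\omega$.

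Neither barrier is present in lower dimension. For $d=o(\log n)$, every dataset and every $\delta>0$, we solve the regression problem in time $O(n^{1+\delta})$ and the other four in time $O(n^{2+\delta})$.

## 1 Introduction

In *Kernel Ridge Regression (KRR)* we are given a kernel $k$, examples $(x_1,y_1),\dots,(x_n,y_n)\in\mathbb R^d\times\mathbb R$ and a parameter $\lambda>0$. The fitted function is $\sum_i c_ik(\cdot,x_i)$, where

$$(K+\lambda I_n)\,c=y,\qquad K_{ij}=k(x_i,x_j).\tag{1}$$

Avron, Clarkson and Woodruff [5] proposed solving (1) to high accuracy with a preconditioner built from random features. For the polynomial kernel, they bounded the number of features in terms of the *statistical dimension*

$$s_\lambda(K)=\operatorname{Tr}\big((K+\lambda I_n)^{-1}K\big).$$

Their running time varies from quadratic to cubic with the data, and it was often close to quadratic in their experiments. They set aside the problem of computing $s_\lambda(K)$ itself.

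Later work improved the sketches [3, 24] and the solver. Dereziński, Musco and Yang [10] solve (1) in $\tilde O(n^2+s_\lambda(K)^\omega)$ arithmetic operations once $K$ is formed, where $\omega$ is the exponent of matrix multiplication. For a general positive semidefinite matrix the second term is to be expected, because the matrix can contain an arbitrary dense system of order $s_\lambda$.

That explanation fails for kernel matrices. When $d=O(\log n)$ the entire input consists of $\tilde O(n)$ numbers, so there is no room for an arbitrary dense system of order $n$. The statistical dimension can still be close to $n$, and then low-rank preconditioners do not help. One might hope that a different preconditioner exploits the geometry of the points and makes the observed quadratic behavior hold on every dataset. This paper identifies what such an algorithm would have to achieve.

### 1.1 Contributions

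Our main results concern the Gaussian kernel, with $\lambda$ and the accuracy bounded below by inverse polynomials in $n$. In the table, $\delta>0$ is arbitrary and $C$ is a sufficiently large constant.

| Task | $d=o(\log n)$ | $d=C\log n$ |
|---|---|---|
| Solving (1) | time $O(n^{1+\delta})$ | at least as hard as every polynomially conditioned system with $n^{1-\delta}$ nonzeros |
| Statistical dimension, log-determinant, cross-validation | time $O(n^{2+\delta})$ | exponent $\omega$, unless Max-Cut has a faster algorithm |

**Solving the system.** Theorem 1 encodes any polynomially conditioned system with $m$ nonzero $r\times r$ blocks as one KRR problem. The problem has about $m^{1+\delta}r$ points in dimension $3r+O(\log n)$, so the two inputs have almost the same size. For $r=1$ this covers all sparse systems, for which no nearly quadratic finite-precision algorithm is known. The reduction also applies to polynomial kernels and sufficiently smooth Matérn kernels, in a dimension that is a small power of $n$ (Theorem 5).

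**Selecting the model.** Theorem 6 reduces Max-Cut and Max-2-SAT to computing $s_\lambda(K)$ in dimension $O(\log n)$, with $\lambda=1$. It also reduces clique counting to the same problem in dimension $O(n^{1/\ell})$, for any fixed $\ell$. The same holds for three standard criteria for choosing hyperparameters. The resulting conditional lower bounds match the cost of fast dense linear algebra.

**The threshold.** Theorem 8 gives the running times in the middle column, for every dataset and whatever its statistical dimension.

The hardness results are reductions, so the lower bounds are conditional. For a single solve in logarithmic dimension, we reach the exponent of sparse linear systems and not $\omega$.

### 1.2 Related Work

Backurs, Indyk and Schmidt [6] proved that Gaussian KRR at very high accuracy needs time $n^{2-o(1)}$ under the Strong Exponential Time Hypothesis. Quadratic bounds for kernel matrix-vector products appear in [2, 4], where logarithmic dimension is also the critical regime. These bounds reflect the cost of examining all pairs of points. To our knowledge, no super-quadratic barrier was known for our problems in dimension $n^{o(1)}$.

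Musco and Woodruff [16] hide a matrix product in the linear term of a kernel's Taylor expansion. Section 3 uses a term of logarithmic degree, which has room for polynomially many unknowns in logarithmic dimension. The connection between Gaussian and polynomial interpolation is familiar from the flat limit [11]. Our assignment of unknowns to monomials follows the idea of frameproof codes [7]. Kyng and Zhang [13] proved completeness results in the same spirit for several classes of sparse structured systems.

Musco, Netrapalli, Sidford, Ubaru and Woodruff [15] reduced triangle detection to accurate spectral sums of general matrices by reading off a cubic Taylor coefficient. Section 4 combines their idea with the three-way splitting of [17, 23]. The new step is to realize the resulting dense graphs by points in low dimension, using only $O(\log n)$ bits of accuracy.

Section 5 uses the additive Schwarz method [22], local expansions as in the fast Gauss transform [12], and Taylor features [8]. Schwarz methods for Gaussian interpolation were studied experimentally in [25]. Our analysis allows arbitrary point sets and growing dimension.

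## 2 Preliminaries

### 2.1 Basic Definitions and Notation

Unless stated otherwise, $k(x,x')=e^{-\|x-x'\|^2/2}$ and $0<\lambda\le1$. Other bandwidths amount to rescaling the data. We write $A=K+\lambda I_n$ and $\|u\|_A^2=u^TAu$. The reproducing kernel Hilbert space of $k$ is $\mathcal H_k$. The symbol $\circ$ denotes the entrywise product, and $\preceq$ denotes the positive semidefinite (PSD) order.

As in [5], $\tilde c$ is an *$\epsilon$-accurate* solution of (1) if $\|\tilde c-c\|_A\le\epsilon\|c\|_A$. We use the standard identity

$$\lambda\|c\|_A^2=\min_{f\in\mathcal H_k}\ \sum_i(f(x_i)-y_i)^2+\lambda\|f\|_{\mathcal H_k}^2 .\tag{2}$$

Input numbers are in fixed point with $O(\log n)$ bits. Time means bit operations, and $\tilde O$ hides polylogarithmic factors. Algorithms may be randomized with bounded error. Our reductions use randomness only to find codes whose properties they then verify.

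### 2.2 Fourier Features

We have $k(x,x')=\mathbb E\,e^{\mathrm i\,\Omega^T(x-x')}$ for $\Omega\sim N(0,I_d)$ [20]. Hence $k(\cdot,x)\mapsto e^{\mathrm i\,\Omega^Tx}$ extends to a real-linear isometry $U$ from $\mathcal H_k$ into the square-integrable complex functions of $\Omega$. Its image is closed, and $f(x)=\mathbb E[(Uf)\,e^{-\mathrm i\,\Omega^Tx}]$.

### 2.3 Model Selection

By a *model selection quantity* we mean any of the following (see [21]):

- the statistical dimension $s_\lambda(K)=n-\lambda\operatorname{Tr}A^{-1}$;
- $\ln\det A$, which appears in the Gaussian process marginal likelihood;
- the generalized cross-validation score $n\|A^{-1}y\|^2/(\operatorname{Tr}A^{-1})^2$;
- the vector of leave-one-out residuals $(A^{-1}y)_i/(A^{-1})_{ii}$.

Accuracy for these quantities is additive, and coordinatewise for the last. When $d\le n$ and $\lambda\ge n^{-O(1)}$, all four can be computed to inverse polynomial accuracy in time $n^{\omega+o(1)}$ [9].

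### 2.4 Reference Problems

The following are the best bounds we know of. They give meaning to the reductions but are not used in the proofs.

- A system of order $N$ with $O(N)$ nonzeros and polynomial condition number can be solved to inverse polynomial accuracy in time $N^{2+(\omega-2)/(\omega-1)+o(1)}$ [18, 19]. The exponent exceeds $2$ whenever $\omega>2$. It is about $2.271$ for $\omega=2.372$.
- Max-Cut and Max-2-SAT on $V$ variables take time $2^{(\omega/3+o(1))V}$ [23].
- Cliques of size $3\ell$ in a $V$-vertex graph can be counted in time $V^{\omega\ell+o(1)}$ [17]. The optimality of this exponent is a standard hypothesis [1].

## 3 Linear Systems as Kernel Ridge Regression

**Definition 1.** An *$(m,r)$-system* is a square nonsingular system $Mz=b$ with $\|M\|_2\le1$ and $\|b\|_2\le1$. The matrix is partitioned into $r\times r$ blocks, of which $m$ are listed in the input and the rest are zero. We assume $mr\ge2$.

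### 3.1 Algorithm

We store the unknown solution in the coefficients of a multilinear polynomial. We choose points at which the value of this polynomial can be computed from $b$ alone. Regression on these values then recovers the coefficients.

**Three-term equations.** Suppose that block row $i$ has listed blocks in columns $j_1,\dots,j_{m_i}$. Introduce partial sums $t_{i,1},\dots,t_{i,m_i-1}\in\mathbb R^r$ and replace the row by

$$t_{i,l-1}+M_{i,j_l}z_{j_l}-t_{i,l}=0,\qquad l=1,\dots,m_i.\tag{3}$$

Here $t_{i,0}=0$ and $t_{i,m_i}=b_i$ are constants, which we move to the right-hand side. There are now $m$ block equations and $m$ unknown blocks.

Give the blocks $z_j$ type 1. Give $t_{i,l}$ type 2 or 3 according to the parity of $l$. Each equation contains at most one block of each type. Since $M$ is nonsingular, each block occurs in some equation.

**Monomials.** Choose integers $w\ge4$ and $q\ge2$ with

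$$(w/3)^{q-1}\ge2m^2 .\tag{4}$$

Let $d=3r+(q-1)w$, and split each $x\in\mathbb R^d$ into parts $x_{[1]},\dots,x_{[q]}$. The coordinates of the first part are indexed by $[3]\times[r]$, and those of each other part by $[w]$.

An index $\alpha\in\mathcal I=([3]\times[r])\times[w]^{q-1}$ selects one coordinate from each part. Let $x^\alpha$ be the product of these coordinates, and put

$$P_\zeta(x)=\sum_{\alpha\in\mathcal I}\zeta_\alpha x^\alpha .$$

A *probe* is a vector $a\in\mathbb R^d$ with $\|a_{[j]}\|^2\le3$ for all $j$. For $\sigma\in\{\pm1\}^q$, let $a^\sigma$ have parts $\sigma_ja_{[j]}$.

**Addresses.** Assign to every unknown block $u$ an independent uniform word $\pi(u)\in[w]^{q-1}$. If $u$ has type $g$, its $h$-th coordinate is stored at the *address* $((g,h),\pi(u))\in\mathcal I$.

The *box* of an equation is the product set whose $j$-th side consists of the $j$-th letters of the words of its blocks. It has at most $3^{q-1}$ elements. Call $\pi$ *good* if no box contains the word of a block that is absent from its equation.

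**Probes and values.** Each block equation contributes two kinds of probes.

- For each of its $r$ scalar equations, take the probe whose first part lists the coefficients of that equation by type and position. Its other parts are the indicator vectors of the sides of the box. Its *value* is the right-hand side.
- For each $\alpha\in([3]\times[r])\times\text{box}$ that is not an address, take the probe whose parts are the coordinate vectors selected by $\alpha$. Its value is $0$.

These vectors are probes because every row of $M$ has norm at most one.

---

**Algorithm 1.** Solving a linear system by kernel ridge regression.

**Input:** an $(m,r)$-system, integers $w,q$, radii $\rho_0,\dots,\rho_p$, a parameter $\lambda$, and a function $\phi$. For the Gaussian kernel, $\phi(t)=e^{-t^2/2}$.

1. Draw $\pi$ until it is good. List the probes and their values.
2. For each probe $a$ with value $v$, each $\sigma\in\{\pm1\}^q$ and each $l$, create the example
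$$x=\rho_l\,a^\sigma,\qquad y=\phi(\|x\|)\,\rho_l^{\,q}\,\sigma_1\cdots\sigma_q\,v .$$
3. Obtain an approximate solution $\tilde c$ of (1).
4. Return the vector $\tilde z$ whose coordinate with address $\alpha$ is $\sum_i\tilde c_i\,\phi(\|x_i\|)\,x_i^\alpha$.

---

Testing whether $\pi$ is good takes at most $3^{q-1}m$ lookups. In step 4, each example contributes to at most $r$ coordinates of $\tilde z$, namely those of the type 1 block of its equation. Lemma 3 below shows that two draws of $\pi$ suffice on average. Thus everything except step 3 takes expected time $\tilde O(nd)$.

### 3.2 Analysis

**Theorem 1.** *For all $C_0\ge1$ and $\delta>0$ there is a constant $C$ with the following property. Given an $(m,r)$-system with $\|M^{-1}\|_2\le(mr)^{C_0}$, Algorithm 1, with the parameters specified in the proof, builds a Gaussian KRR problem with*

$$mr\le n\le C\,m^{1+\delta}\,r\log(mr),\qquad d\le3r+C\log n,\qquad n^{-C}\le\lambda\le1 .$$

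*From any $n^{-C}$-accurate solution it obtains $\tilde z$ with $\|M\tilde z-b\|_2\le(mr)^{-C_0}$. Apart from the one call to the KRR solver, its expected time is $\tilde O(nd)$.*

**Corollary 2.** *Let $\gamma\ge2$. Consider algorithms that, for every constant $C$, find $n^{-C}$-accurate solutions of Gaussian KRR with $\lambda\ge n^{-C}$ in time $O(n^\gamma)$.*

*(a) If such algorithms exist for $d\le C\log n$, then linear systems with $m$ nonzeros can be solved in time $O(m^{\gamma+\delta})$.*

*(b) If they exist for $d\le Cn^\theta$, where $0<\theta\le1$, then dense systems of order $N$ can be solved in time $O(N^{2\gamma/(1+\theta)+\delta})$.*

*In both parts $\delta>0$ is arbitrary, the system has polynomial condition number, and the relative residual is inverse polynomial.*

*Remark.* Part (a) with $\gamma$ close to $2$ would improve on [18, 19] if $\omega>2$. This barrier concerns finite precision, since in exact arithmetic conjugate gradients solves a sparse system in $O(m^2)$ operations. Part (b) with $\gamma$ close to $2$ and $\theta>4/\omega-1$ would solve dense systems faster than matrix multiplication.

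*Remark.* A small ridge parameter is necessary. Once $K$ is formed, randomized coordinate descent solves (1) in $O(n^2\lambda^{-1}\log(1/\epsilon))$ operations [14].

The proof needs two lemmas. The first says that the values at the probes determine the solution. Write $z(\zeta)$ for the entries of $\zeta$ at the addresses of type 1.

**Lemma 3.** *The assignment $\pi$ is good with probability at least $1/2$. If it is good, then the addresses are distinct, there are between $mr$ and $2\cdot3^qmr$ probes, and the following hold.*

*(i) There is a vector $\zeta^*$ with $\|\zeta^*\|_2\le\sqrt m\,\|M^{-1}\|_2$ such that $P_{\zeta^*}$ takes the prescribed value at every probe.*

*(ii) If $P_\zeta$ is within $\tau$ of the prescribed value at every probe, then $\|Mz(\zeta)-b\|_2\le2\cdot3^qmr^2\tau$.*

*Proof.* The word of a block absent from an equation lies in that equation's box with probability at most $(3/w)^{q-1}$. There are at most $m^2$ such pairs, so (4) gives the first claim.

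Assume that $\pi$ is good. Two blocks of the same type never share an equation, and each occurs in some equation. They therefore have different words, so the addresses are distinct. Each block equation contributes at least $r$ and at most $r+3^qr$ probes.

At a probe of the second kind, $P_\zeta(a)=\zeta_\alpha$. At a probe of the first kind,

$$P_\zeta(a)=\sum_{\text{word}\,\in\,\text{box}}\ \sum_{(g,h)}a_{[1]}(g,h)\,\zeta_{((g,h),\,\text{word})}.$$

The only addresses in this sum belong to the blocks of the equation. Their terms add up to the left-hand side of the scalar equation. There are at most $3^qr$ other terms. Each has a coefficient of absolute value at most one, and each has its own probe of the second kind.

For (i), put the exact solution of (3) at the addresses and zero elsewhere. A partial sum is a block row of $M$ applied to $z$ with some blocks set to zero. Hence each of the $m$ unknown blocks has norm at most $\|M^{-1}\|_2$.

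For (ii), the entries at the addresses satisfy each of the $mr$ scalar equations up to $(1+3^qr)\tau$. Summing (3) over $l$ cancels the partial sums. This gives $\|Mz(\zeta)-b\|_1\le mr(1+3^qr)\tau$. ∎

The regression estimate is not a multilinear polynomial, so we must isolate its multilinear component using only its values at the examples. For a probe $a$, define

$$g_a(\rho)=2^{-q}\sum_{\sigma\in\{\pm1\}^q}\sigma_1\cdots\sigma_q\;k(\cdot,\rho a^\sigma)\in\mathcal H_k .$$

**Definition 2.** Suppose that the functions $\psi_\alpha(x)=\phi(\|x\|)x^\alpha$, $\alpha\in\mathcal I$, are orthonormal in $\mathcal H_k$. A *$(\xi,H)$-stencil* is a list of radii $\rho_l$ and weights $\beta_l$ with $\sum_l|\beta_l|\le H$ such that, for every probe $a$,

$$\Big\|\sum_l\beta_l\,g_a(\rho_l)-\sum_\alpha a^\alpha\psi_\alpha\Big\|_{\mathcal H_k}\le\xi .$$

An ordinary finite difference uses one very small radius $\rho$ and has weight $\rho^{-q}$. This is superpolynomial when $q$ is logarithmic. Using logarithmically many radii keeps the weight polynomial.

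**Lemma 4.** *For the Gaussian kernel and $\phi(t)=e^{-t^2/2}$, the functions $\psi_\alpha$ are orthonormal. Let $0<\xi<1$ and $p=10q+\lceil\log_2(1/\xi)\rceil$. There is a $(\xi,\,32^q11^p)$-stencil with radii $\rho_l=l/(32p)$, $l=0,\dots,p$.*

*Proof.* Put $u_j=\Omega_{[j]}^Ta_{[j]}$. These are independent centered Gaussians of variance at most $3$, and

$$Ug_a(\rho)=\mathrm i^q\prod_{j=1}^q\sin(\rho u_j).\tag{5}$$

Take the probe selected by $\alpha$, divide by $\rho^q$ and let $\rho\to0$. This shows that $\mathrm i^q\Omega^\alpha$ lies in the image of $U$. Its preimage is

$$x\mapsto\mathbb E[\mathrm i^q\Omega^\alpha e^{-\mathrm i\,\Omega^Tx}]=x^\alpha e^{-\|x\|^2/2}=\psi_\alpha(x).$$

The monomials $\Omega^\alpha$ are orthonormal, so the $\psi_\alpha$ are too. For any probe $a$ we have $U\sum_\alpha a^\alpha\psi_\alpha=\mathrm i^q\prod_ju_j$, which is the coefficient of $\rho^q$ in (5).

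Let $\beta_l$ be the coefficient of $\rho^q$ in the $l$-th Lagrange polynomial for the nodes $\rho_0,\dots,\rho_p$. These weights extract the coefficient of $\rho^q$ from every polynomial of degree at most $p$. In the variable $t=32\rho$, the Lagrange polynomial is

$$\pm\frac{p^p}{l!\,(p-l)!}\prod_{l'\ne l}\Big(t-\frac{l'}p\Big).$$

The coefficients of the product are at most $2^p$ in absolute value. Therefore

$$\sum_l|\beta_l|\le32^q\,4^p\,\frac{p^p}{p!}\le32^q(4e)^p\le32^q11^p .$$

The absolute values of the Taylor coefficients of (5) sum to at most $\prod_j\cosh u_j$. So for $0\le\rho\le1/32$, the terms of degree above $p$ contribute at most $32^{-p}\prod_j\cosh u_j$. Since $\mathbb E\cosh^2u_j\le e^6$, the error of the stencil is at most

$$32^q11^p\cdot32^{-p}e^{3q}\le2^{10q-p}\le\xi .\qquad∎$$

*Proof of Theorem 1.* We may assume $\delta\le1$. Choose a constant $w\ge4$ with $\ln6/\ln(w/3)\le\delta/2$, and take the least $q$ that satisfies (4). Then $6^q=O(m^\delta)$ and $d=3r+O(\log 2m)$. Set

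$$F=\sqrt m\,(mr)^{C_0},\qquad\tau=\frac{(mr)^{-C_0}}{2\cdot3^qmr^2},\qquad\xi=\frac{\tau}{6F}.$$

Take the $(\xi,H)$-stencil of Lemma 4, and let $\lambda=(\xi/H)^2$. We have $p=O(\log mr)$, so $H$ and $1/\lambda$ are polynomial in $mr$. Each probe gives $2^q(p+1)$ examples. This proves the bounds on $n$, $d$ and $\lambda$.

Let $f^*=\sum_\alpha\zeta_\alpha^*\psi_\alpha$. By Lemma 3(i), $\|f^*\|_{\mathcal H_k}\le F$. By multilinearity, $f^*(x_i)=y_i$ for every example. Equation (2) therefore gives $\|c\|_A\le F$.

Put $\epsilon=(\lambda/\|A\|_2)^{1/2}$, which is inverse polynomial in $n$. For $C$ large enough, an $n^{-C}$-accurate solution satisfies

$$\|\tilde c-c\|_A\le\epsilon F.\tag{6}$$

This remains true if the solver receives the examples rounded to a sufficiently large multiple of $\log n$ bits, and $\lambda$ is rounded down to a power of two. Indeed, $k$ is Lipschitz and $\|A\|_2$, $\|A^{-1}\|_2$ and $\|y\|_2$ are polynomially bounded.

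Let $\tilde f=\sum_i\tilde c_ik(\cdot,x_i)$. By (6), $\|\tilde f\|_{\mathcal H_k}\le\|\tilde c\|_A\le2F$. The residuals of $\tilde f$ at the examples satisfy

$$\|K\tilde c-y\|_2=\|A(\tilde c-c)-\lambda\tilde c\|_2\le\|A\|_2^{1/2}\epsilon F+2\sqrt\lambda F=3\sqrt\lambda F .$$

Define $\tilde\zeta_\alpha=\langle\tilde f,\psi_\alpha\rangle=\sum_i\tilde c_i\psi_\alpha(x_i)$, so that the algorithm returns $z(\tilde\zeta)$. For a probe $a$ with value $v$,

$$P_{\tilde\zeta}(a)-v=\Big\langle\tilde f-f^*,\ \sum_\alpha a^\alpha\psi_\alpha\Big\rangle .$$

Replacing the second argument by $\sum_l\beta_lg_a(\rho_l)$ changes this by at most $3F\xi$. What remains is a combination of residuals with total absolute weight at most $H$. Hence

$$|P_{\tilde\zeta}(a)-v|\le3F\xi+3H\sqrt\lambda F\le\tau .$$

Lemma 3(ii) completes the proof. ∎

*Proof of Corollary 2.* Rescale $M$ and $b$ so that $\|M\|_F$ and $\|b\|_2$ lie in $[1/2,1]$. Then $\|M^{-1}\|_2$ is polynomially bounded. For (a), apply Theorem 1 with $r=1$ and a smaller $\delta$.

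For (b), take $r=\lceil N^{2\theta/(1+\theta)}\rceil$. Pad $M$ with an identity block so that $r$ divides its order, and list all blocks. Then $mr=\Theta(N^{2/(1+\theta)})$ and $d=O(n^\theta)$. In both cases the time is $\tilde O(n^\gamma)$. ∎

### 3.3 Other Kernels

The proof used the kernel only through Definition 2 and through polynomial bounds on its size and Lipschitz constant. For constant $q$, a single radius suffices.

**Theorem 5.** *Fix $q\ge2$. Let $k$ be the polynomial kernel $(x^Tx')^q$, or a Matérn kernel of fixed half-integer smoothness $\nu>q+1$. Then Theorem 1 holds for $k$ with the bounds on $n$ and $d$ replaced by*

$$n=\Theta(mr),\qquad d=3r+O\big(m^{2/(q-1)}\big).$$

*The constants now depend on $q$ and $k$.*

*Proof.* Take $w=\lceil3(2m^2)^{1/(q-1)}\rceil$. It suffices to give a stencil with one radius and $H=\xi^{-O(1)}$.

For the polynomial kernel, the multinomial expansion shows that the functions $\psi_\alpha=\sqrt{q!}\,x^\alpha$ are orthonormal. Averaging over signs keeps only the terms that are odd in every part. So $g_a(1)=\sqrt{q!}\sum_\alpha a^\alpha\psi_\alpha$, which gives an exact stencil.

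For the Matérn kernel, Section 2.2 holds with $\Omega=\sqrt S\,G$. Here $G\sim N(0,I_d)$ and $S$ is an independent inverse gamma variable of shape $\nu$. The moment $\mu_j=\mathbb ES^j$ is finite for $j<\nu$.

As in Lemma 4, the orthonormal functions $\mathrm i^q\Omega^\alpha/\sqrt{\mu_q}$ have preimages $\phi(\|x\|)x^\alpha$, now with

$$\phi(t)=\mu_q^{-1/2}\,\mathbb E[S^qe^{-St^2/2}].$$

This is a rescaled Matérn function of smoothness $\nu-q$, so it is elementary. Finally,

$$\Big|\rho^{-q}\prod_j\sin(\rho u_j)-\prod_ju_j\Big|\le\rho\,\prod_j|u_j|\,\sum_j|u_j| .$$

Since $\mu_{q+1}<\infty$, the right side has $L^2$ norm $O(\rho)$, uniformly in $d$. Take $\rho$ to be a small multiple of $\xi$, and $\beta=\rho^{-q}\mu_q^{-1/2}$. ∎

## 4 Computing the Statistical Dimension

For model selection we obtain a barrier at the full exponent $\omega$.

**Theorem 6.** *Let $\gamma\ge2$, and let $\Phi$ be a model selection quantity for the Gaussian kernel with $\lambda=1$.*

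*(a) There is an absolute constant $C$ with the following property. If $\Phi$ can be computed to accuracy $n^{-C}$ in time $O(n^\gamma)$ whenever $d\le C\log n$, then Max-Cut and Max-2-SAT on $V$ variables can be solved in time $2^{\gamma V/3}\,\mathrm{poly}(V)$.*

*(b) For every $\ell\ge1$ there is a constant $C$ with the following property. If $\Phi$ can be computed to accuracy $n^{-C}$ in time $O(n^\gamma)$ whenever $d\le Cn^{1/\ell}$, then $3\ell$-cliques in $V$-vertex graphs can be counted in time $\tilde O(V^{\gamma\ell}+V^{2\ell+1})$.*

*Remark.* If $\gamma<\omega$, part (a) improves on [23], and part (b) improves on [17] for large $\ell$. In particular, an $\tilde O(n^2+s_\lambda(K)^\gamma)$ algorithm for $\Phi$ would have these consequences.

*Remark.* The matrices in the proof are well conditioned, so solving (1) and roughly estimating $\Phi$ are both easy for them. The theorem concerns high accuracy. It says that the polylogarithmic dependence on $1/\epsilon$ that iterative methods achieve for (1) cannot be extended to $\Phi$ in quadratic time without faster algorithms for Max-Cut and cliques, unless $\omega=2$.

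We first show that $\Phi$ determines a sum over triples of points. Group indices $g$ are taken modulo $3$.

**Lemma 7.** *For every $C_0\ge1$ there is a constant $C$ with the following property. Let $a_{g,\alpha}\in\mathbb R^{d_0}$, for $g\in\{1,2,3\}$ and $\alpha\in[N]$, have squared norms at most $C_0\ln N$. Then*

$$S=\sum_{\alpha_1,\alpha_2,\alpha_3}\exp\Big(\sum_ga_{g,\alpha_g}^Ta_{g+1,\alpha_{g+1}}\Big)$$

*can be computed to accuracy $N^{-C_0}$ from seven evaluations of $\Phi$ to accuracy $N^{-C}$. Each evaluation has between $N$ and $3N$ points in dimension $d_0+O(\log N)$. The remaining work takes expected time $\tilde O(N^2d_0)$.*

*Proof.* Choose unit vectors $u_1,\dots,u_N$ in dimension $\lceil16\ln N\rceil$ with pairwise inner products at most $1/2$. By Hoeffding's inequality, normalized random sign vectors qualify with probability at least $1/2$. We check all pairs and redraw if necessary.

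Let $R$ be a large multiple of $\ln N$. Give each group its own set of new coordinates. Obtain $x_{g,\alpha}$ from $a_{g,\alpha}$ by placing $(R-\|a_{g,\alpha}\|^2)^{1/2}u_\alpha$ in the new coordinates of group $g$.

All points now have squared norm $R$, so $k(x,x')=e^{-R}e^{x^Tx'}$. Let $E=K-I$. An entry of $E$ between different groups equals $e^{-R}e^{a^Ta'}\le N^{C_0}e^{-R}$. An entry within a group is at most $N^{C_0}e^{-R/2}$. With $\Gamma=3N^{1+C_0}$, we have $\|E\|_2\le\Gamma e^{-R/2}\le1/2$.

Both $\ln\det A$ and $s_1(K)$ have the form

$$\operatorname{Tr}f(E)=\sum_jf_j\operatorname{Tr}E^j,$$

with $f(t)=\ln(2+t)$ and $f(t)=(1+t)/(2+t)$ respectively. In both cases $f_3\ge1/24$, and $|f_j|\le f_3$ for $j\ge3$.

For a nonempty set $G$ of groups, let $E_G$ be the corresponding principal submatrix, and put

$$\Delta=\sum_G(-1)^{3-|G|}\operatorname{Tr}f(E_G).$$

Expand each trace as a sum over closed walks. By inclusion–exclusion, only walks that visit all three groups remain. Every such walk has at least three steps between groups.

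The walks of length three have total weight $6e^{-3R}S$. Those of length $j\ge4$ have total weight at most $\Gamma^je^{-3R}e^{-(j-3)R/2}$. Therefore

$$\Big|\frac{e^{3R}\Delta}{6f_3}-S\Big|\le\Gamma^4e^{-R/2}.$$

Choose $R=O(\ln N)$ so that the right side is at most $N^{-C_0}/2$. Then $e^{3R}$ is polynomial in $N$. So inverse polynomial accuracy in the seven traces suffices, and the points may be rounded to $O(\log N)$ bits.

For the other two quantities, use the labels $y=A\mathbf 1$ in each of the seven problems. The leave-one-out residuals are then $1/(A^{-1})_{ii}$, and the cross-validation score is $n^2/(\operatorname{Tr}A^{-1})^2$. The eigenvalues of $A$ lie in $[1,3]$. Thus either quantity determines $\operatorname{Tr}A^{-1}$, and hence $s_1(K)$, with a polynomial loss of accuracy. ∎

One could now put the objective of a constraint problem directly in the exponent of $S$. But a dense Max-Cut instance has objective values of order $\log^2N$, and that approach needs superpolynomial accuracy. We instead compute the Fourier transform of the distribution of objective values. Its phases can be reduced modulo one, which brings the exponent down to $O(\log N)$.

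*Proof of Theorem 6.* In both parts we have $3\ell$ variables over an alphabet $[w]$, and constraints on pairs of variables. In (a), $w=2$ and $\ell=\lceil V/3\rceil$, and there are $\mathrm{poly}(\ell)$ constraints. In (b), $w=V$ and each pair of variables must be assigned adjacent vertices.

Let $W(\sigma)$ be the number of constraints satisfied by the assignment $\sigma$. Let $P$ be one more than the number of constraints. We compute

$$Z_h=\sum_\sigma e^{2\pi\mathrm i\,hW(\sigma)/P},\qquad h=0,\dots,P-1,$$

to accuracy $1/4$. An inverse Fourier transform and rounding then give the number of assignments with each value of $W$. This solves all the problems in the statement.

*Encoding the phases.* Split the variables into three groups of size $\ell$. Write $\sigma=(\alpha_1,\alpha_2,\alpha_3)$ with $\alpha_g\in[w]^\ell$, and let $N=w^\ell$.

Charge each constraint between groups $g$ and $g+1$ to its variable in group $g+1$. Charge the constraints inside group $g$ to the first variable of group $g+1$. This writes

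$$W(\sigma)=\sum_g\sum_{j=1}^\ell W_{g,j}\big(\alpha_g,\ \alpha_{g+1}(j)\big)$$

with integer-valued functions $W_{g,j}$.

Fix $h$. Let $\theta_g(\alpha)\in[0,1)^{\ell w}$ have as its $(j,b)$ entry the fractional part of $hW_{g,j}(\alpha,b)/P$. Let $\chi(\alpha)\in\{0,1\}^{\ell w}$ have ones exactly at the positions $(j,\alpha(j))$. Define

$$T(\sigma)=\sum_g\theta_g(\alpha_g)^T\chi(\alpha_{g+1}).$$

Then $T(\sigma)$ is a multiple of $1/P$ in $[0,3\ell]$, and $Z_h=\sum_\sigma e^{2\pi\mathrm i\,T(\sigma)}$.

Divide $\mathbb R^{3\ell w}$ into three slots. For $t\ge0$, let $a_{g,\alpha}$ contain $t\,\theta_g(\alpha)$ in slot $g$, $\chi(\alpha)$ in slot $g-1$, and zero in the third slot. Groups $g$ and $g+1$ share only slot $g$. So the sum in Lemma 7 is

$$S(t)=\sum_\sigma e^{tT(\sigma)},\qquad\text{and}\qquad\|a_{g,\alpha}\|^2\le t^2\ell w+\ell.\tag{7}$$

*From real to imaginary exponents.* We will find $\eta>0$ and coefficients $r_0,\dots,r_p$ with $\sum_j|r_j|=N^{O(1)}$ such that

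$$\Big|\sum_{j=0}^pr_je^{j\eta T}-e^{2\pi\mathrm i\,T}\Big|\le\frac1{8N^3}\tag{8}$$

for every possible value of $T$. Then $\sum_jr_jS(j\eta)$ is within $1/8$ of $Z_h$. It is therefore enough to know each $S(j\eta)$ to accuracy $N^{-O(1)}$.

For (a), take $\eta=1/(30\ell)$. The number $z=e^{\eta T}$ lies in $[1,9/8]$, and $e^{2\pi\mathrm i\,T}=F(z)$ for $F(z)=\exp(2\pi\mathrm i\,\eta^{-1}\log z)$.

On the disk $|z-1|\le1/2$ we have $|\arg z|\le\pi/6$, so $|F|\le e^{99\ell}$. By Cauchy's estimate, the $j$-th Taylor coefficient of $F$ at $1$ is at most $e^{99\ell}2^j$ in absolute value. Truncate the series at degree $p=80\ell$. The error on $[1,9/8]$ is at most

$$e^{99\ell}4^{-p}\le8^{-\ell-1},$$

which is (8). When the truncation is expanded in powers of $z$, its coefficients have absolute sum at most $e^{99\ell}4^{p+1}=N^{O(1)}$.

Since $j\eta\le3$, the squared norms in (7) are $O(\log N)$. Lemma 7 applies, with absolute constants, in dimension $O(\log N)$. We use it $P(p+1)=\mathrm{poly}(V)$ times, taking medians of repeated runs if the algorithm for $\Phi$ is randomized. The total time is $N^\gamma\,\mathrm{poly}(V)$.

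For (b), $\ell$ and $P$ are constants. Take $\eta=1/V$ and $p=3\ell P$. For large $V$, the number $z=e^{\eta T}$ belongs to a known set of $p+1$ points of $[1,2]$, spaced at least $\eta/P$ apart. Lagrange interpolation gives (8) with zero error and

$$\sum_j|r_j|\le(p+1)(3P/\eta)^p=N^{O(1)}.$$

The squared norms in (7) are $O(1)$, and the dimension is $O(V)=O(N^{1/\ell})$. We use Lemma 7 a constant number of times, for a total time of $\tilde O(N^\gamma+N^2V)$. ∎

## 5 Preconditioning Below Logarithmic Dimension

We now show that logarithmic dimension is needed for both barriers.

**Theorem 8.** *For all $C_0\ge1$ and $0<\delta<1$ there is $c_0>0$ with the following property. For the Gaussian kernel, every dataset with $d\le c_0\ln n$, and $n^{-C_0}\le\lambda\le1$, an $n^{-C_0}$-accurate solution of (1) can be computed deterministically in time $O(n^{1+\delta})$. If also $|y_i|\le n^{C_0}$, all four model selection quantities can be computed to accuracy $n^{-C_0}$ in time $O(n^{2+\delta})$.*

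The preconditioner is a sum of local inverses, each of the form $(ZZ^T+\lambda I)^{-1}$ used in [5]. Assume $d\le\ln n$, and set

$$L=10C_0\ln n,\qquad\theta=\frac{\delta}{100C_0},\qquad p=\lceil30L/\theta\rceil,\qquad Q=2^d\binom{p+d}{d}.$$

For $v\in\mathbb Z^d$, let

$$S_v=\{i:\|\sqrt\theta\,x_i-v\|\le2\sqrt L\}.$$

Let $R_v$ restrict a vector to $S_v$, and let $A_v=R_vAR_v^T$. Write $v(i)$ for a lattice point nearest to $\sqrt\theta\,x_i$, so that $i\in S_{v(i)}$.

An integer vector of length at most $6\sqrt L$ has $\ell_1$ norm at most $36L\le p$. There are at most $Q$ integer vectors of $\ell_1$ norm at most $p$. In particular, each $i$ lies in at most $Q$ sets $S_v$, and these can be enumerated.

For $i\in S_v$ put $\bar x_i=x_i-v/\sqrt\theta$. Let $Z_v$ have entries

$$e^{-\|\bar x_i\|^2/2}\,\bar x_i^{\,\beta}/\sqrt{\beta!},$$

with one column for each multi-index $\beta$ of degree less than $p$. There are at most $Q$ columns. The preconditioner is

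$$B=\sum_vR_v^T(Z_vZ_v^T+\lambda I)^{-1}R_v .$$

**Lemma 9.** $\ \dfrac{e^{-\theta L}}{12}\,A^{-1}\preceq B\preceq4Q\,A^{-1}$.

*Proof.* By the Taylor expansion of the kernel, $R_vKR_v^T-Z_vZ_v^T$ is PSD. Its $i$-th diagonal entry is the probability that a Poisson variable of mean $\|\bar x_i\|^2\le4L/\theta$ is at least $p$. This probability is at most $(e\|\bar x_i\|^2/p)^p\le e^{-p}$. Hence

$$\text{every entry of }R_vKR_v^T-Z_vZ_v^T\text{ has absolute value at most }e^{-L}.\tag{9}$$

Since $ne^{-L}\le\lambda$, we get $B_0\preceq B\preceq2B_0$, where $B_0=\sum_vR_v^TA_v^{-1}R_v$.

*Upper bound.* Let $u_v$ be supported on $S_v$, and expand $\|\sum_vu_v\|_A^2$. By Cauchy–Schwarz, the pairs with $\|v-v'\|\le6\sqrt L$ contribute at most $Q\sum_v\|u_v\|_A^2$. The other pairs involve only entries of $A$ that are at most $e^{-2L}$. They contribute at most

$$e^{-2L}\Big(\sum_v\|u_v\|_1\Big)^2\le e^{-2L}nQ\sum_v\|u_v\|_2^2\le Q\sum_v\|u_v\|_A^2 .$$

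Now take $u_v=R_v^TA_v^{-1}R_vy$. Then

$$y^TB_0y=\sum_v\|u_v\|_A^2=y^T\sum_vu_v\le\|y\|_{A^{-1}}\big(2Q\,y^TB_0y\big)^{1/2},$$

so $B_0\preceq2QA^{-1}$.

*Lower bound.* For $G\sim N(0,I_d)$, Markov's inequality applied to $e^{\|G\|^2/4}$ gives

$$\Pr[\|G\|^2>2L]\le2^{d/2}e^{-L/2}\le\lambda/n.\tag{10}$$

Let $K(t)$ have entries $e^{-t\|x_i-x_j\|^2/2}$. Then

$$u^TK(t)u=\mathbb E\Big|\sum_ju_je^{\mathrm i\,\Omega^Tx_j}\Big|^2,\qquad\Omega\sim N(0,tI_d).$$

Take $t=1+\theta/2$. On the ball $\|\Omega\|^2\le2tL$, the density of $\Omega$ is at most $e^{\theta L}$ times the standard Gaussian density. The complement has probability at most $\lambda/n$ by (10), and the integrand is at most $n\|u\|_2^2$. Therefore

$$K(1+\theta/2)\preceq e^{\theta L}K+\lambda I.\tag{11}$$

Let $w_v(i)$ be the probability that $\sqrt\theta\,x_i+G$ lies in the unit cube centered at $v$. Thus $\sum_vw_v(i)=1$. Let $\varphi$ be the density of $G$. Cauchy–Schwarz on each cube gives

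$$\sum_v(u^Tw_v)^2\le\int\Big(\sum_iu_i\varphi(z-\sqrt\theta\,x_i)\Big)^2dz=(4\pi)^{-d/2}\,u^TK(\theta/2)u .$$

So $\sum_vw_vw_v^T\preceq K(\theta/2)$. By the Schur product theorem and (11),

$$\sum_v\|w_v\circ u\|_A^2\le u^T\big(K(1+\theta/2)+\lambda I\big)u\le2e^{\theta L}\|u\|_A^2 .$$

If $i\notin S_v$, landing in the cube of $v$ requires $\|G\|>2\sqrt L-\sqrt d/2\ge\sqrt{2L}$. By (10), the total weight of such cubes is at most $\lambda/n$ for each $i$. Move this weight to $v(i)$, and call the new weights $\tilde w_v$. Then

$$\sum_v\|(\tilde w_v-w_v)\circ u\|_A^2\le2n(2\lambda/n)^2\|u\|_2^2\le4\|u\|_A^2 .$$

The vectors $u_v=\tilde w_v\circ u$ are supported on $S_v$, sum to $u$, and satisfy $\sum_v\|u_v\|_A^2\le12e^{\theta L}\|u\|_A^2$. Taking $u=A^{-1}y$ gives

$$\|u\|_A^2=\sum_vy^Tu_v\le(y^TB_0y)^{1/2}\big(12e^{\theta L}\big)^{1/2}\|u\|_A .$$

This is the lower bound. ∎

*Proof of Theorem 8.* We have $e^{\theta L}=n^{\delta/10}$. Also $Q\le(2e(1+p/d))^d$ and $p=O(\ln n)$. So $Q\le n^{\delta/10}$ when $c_0$ is small enough. By the Woodbury formula, $B$ can be applied in time $\tilde O(nQ^2)$ after $\tilde O(nQ^4)$ preprocessing.

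The same features give fast approximate products with $K$. For $v=v(i)$, let $\tilde K_{ij}=(Z_vZ_v^T)_{ij}$ if $j\in S_v$, and let $\tilde K_{ij}=0$ otherwise. In the second case $\|x_i-x_j\|^2\ge2L$. Together with (9), this gives $|K_{ij}-\tilde K_{ij}|\le e^{-L}$ for all $i,j$. The matrix $\tilde A=\tilde K+\lambda I$ can be applied in time $\tilde O(nQ^2)$.

Starting from zero, iterate

$$c^{(j+1)}=c^{(j)}+\frac1{4Q}B\big(y-\tilde Ac^{(j)}\big).$$

Put $\kappa=48Qe^{\theta L}\le48n^{\delta/5}$ and $\eta=ne^{-L}/\lambda\le n^{-8C_0}$. By Lemma 9,

$$\|c^{(j+1)}-c\|_A\le(1-1/\kappa)\,\|c^{(j)}-c\|_A+\eta\,\|c^{(j)}\|_A .$$

For large $n$, the relative error after $j$ steps is at most $(1-1/(2\kappa))^j+2\kappa\eta$. So $O(\kappa\log n)$ steps suffice, and the total time is $\tilde O(n^{1+2\delta/5})$.

Every matrix that we invert has polynomially bounded norm and inverse norm. With polylogarithmically many bits, rounding therefore adds an error below $\eta\|c\|_A$ in each step, which changes only constants.

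For the model selection quantities, apply the solver with a larger constant in place of $C_0$. Its analysis uses $n$ only as an upper bound on the number of points. An $\epsilon$-accurate solution with right-hand side $e_i$ gives $(A^{-1})_{ii}$ to relative error $\epsilon$. These $n$ solves, and one with right-hand side $y$, give three of the quantities. For the fourth, let $A_{[i]}$ be the leading $i\times i$ submatrix of $A$. Then

$$\ln\det A=-\sum_i\ln\big(A_{[i]}^{-1}\big)_{ii},$$

which takes $n$ more solves. ∎

## 6 Conclusions

With inverse polynomial ridge parameter and accuracy, the worst-case behavior of Gaussian kernel ridge regression changes at dimension $\Theta(\log n)$. Below that dimension, local preconditioning gives almost linear time even when the statistical dimension is close to $n$. At a large enough multiple of $\log n$, kernel systems can encode arbitrary polynomially conditioned sparse systems. In that regime, accurate model selection faster than matrix multiplication would also give a faster algorithm for Max-Cut. A nearly quadratic guarantee in this regime therefore needs either an additional assumption, such as the bound on the statistical dimension in [5], or progress on those problems.

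Two questions remain open. The first is whether a single solve in dimension $O(\log n)$ can beat $n^\omega$. The second is whether the log-determinant stays as hard when an additive constant error is allowed.

## References

1. A. Abboud, A. Backurs, V. Vassilevska Williams. If the current clique algorithms are optimal, so is Valiant's parser. FOCS 2015.
2. A. Aggarwal, J. Alman. Optimal-degree polynomial approximations for exponentials and Gaussian kernel density estimation. CCC 2022.
3. T. Ahle, M. Kapralov, J. Knudsen, R. Pagh, A. Velingker, D. Woodruff, A. Zandieh. Oblivious sketching of high-degree polynomial kernels. SODA 2020.
4. J. Alman, T. Chu, A. Schild, Z. Song. Algorithms and hardness for linear algebra on geometric graphs. FOCS 2020.
5. H. Avron, K. Clarkson, D. Woodruff. Faster kernel ridge regression using sketching and preconditioning. SIAM J. Matrix Anal. Appl., 2017. arXiv:1611.03220.
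6. A. Backurs, P. Indyk, L. Schmidt. On the fine-grained complexity of empirical risk minimization: kernel methods and neural networks. NIPS 2017.
7. D. Boneh, J. Shaw. Collusion-secure fingerprinting for digital data. IEEE Trans. Inf. Theory, 1998.
8. A. Cotter, J. Keshet, N. Srebro. Explicit approximations of the Gaussian kernel. Preprint, 2011.
9. J. Demmel, I. Dumitriu, O. Holtz. Fast linear algebra is stable. Numer. Math., 2007.
10. M. Dereziński, C. Musco, J. Yang. Faster linear systems and matrix norm approximation via multi-level sketched preconditioning. SODA 2025. arXiv:2405.05865.
11. T. Driscoll, B. Fornberg. Interpolation in the limit of increasingly flat radial basis functions. Comput. Math. Appl., 2002.
12. L. Greengard, J. Strain. The fast Gauss transform. SIAM J. Sci. Stat. Comput., 1991.
13. R. Kyng, P. Zhang. Hardness results for structured linear systems. FOCS 2017.
14. D. Leventhal, A. Lewis. Randomized methods for linear constraints: convergence rates and conditioning. Math. Oper. Res., 2010.
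15. C. Musco, P. Netrapalli, A. Sidford, S. Ubaru, D. Woodruff. Spectrum approximation beyond fast matrix multiplication: algorithms and hardness. ITCS 2018.
16. C. Musco, D. Woodruff. Is input sparsity time possible for kernel low-rank approximation? NIPS 2017.
17. J. Nešetřil, S. Poljak. On the complexity of the subgraph problem. Comment. Math. Univ. Carolin., 1985.
18. Z. Nie. Matrix anti-concentration inequalities with applications. STOC 2022.
19. R. Peng, S. Vempala. Solving sparse linear systems faster than matrix multiplication. SODA 2021.
20. A. Rahimi, B. Recht. Random features for large-scale kernel machines. NIPS 2007.
21. C. Rasmussen, C. Williams. *Gaussian Processes for Machine Learning*. MIT Press, 2006.
22. A. Toselli, O. Widlund. *Domain Decomposition Methods: Algorithms and Theory*. Springer, 2005.
23. R. Williams. A new algorithm for optimal 2-constraint satisfaction and its implications. Theoret. Comput. Sci., 2005.
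24. D. Woodruff, A. Zandieh. Near input sparsity time kernel embeddings via adaptive sampling. ICML 2020.
25. R. Yokota, L. Barba, M. Knepley. PetRBF: a parallel O(N) algorithm for radial basis function interpolation with Gaussians. Comput. Methods Appl. Mech. Eng., 2010.
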